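# Timeline-Based Planning over Dense Time with One or Two Trigger Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many trigger rules it takes to make timeline-based planning over dense time hard. Without trigger rules the problem is NP-complete. With simple trigger rules under the future semantics, Bozzelli, Molinari, Montanari and Peron proved it decidable and non-primitive recursive. We count *response rules*, which have one quantifier, one atom and no disjunction. As in their model, constants are binary, token durations may be exact or zero, and trigger-less rules are unrestricted. We show that **two** response rules on one state variable already make the problem complete for hyper-Ackermannian time, and thus as hard as the whole decidable fragment. The number two is optimal, because with **one** response rule the problem is solvable in Ackermannian time. A single response rule with a non-singular interval makes the problem EXPSPACE-complete, again on one state variable. Two response rules with intervals of the form $[0,h]$, on three state variables, make it PSPACE-complete.

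## 1 Introduction

In this paper, we study timeline-based planning (TP) with very few trigger rules. A TP domain consists of state variables and synchronization rules. Each variable evolves along a timeline, a sequence of tokens that carry a value and a duration. Trigger-less rules ask that certain tokens exist, and they describe initial conditions and goals. Trigger rules impose a requirement on every token with a given value.

Over discrete time, TP is EXPSPACE-complete [9]. Over dense time it is undecidable [2], but NP-complete without trigger rules [3]. Bozzelli et al. [1] examined the cases in between. They proved that TP is decidable and non-primitive recursive when trigger rules are *simple* and interpreted under the *future semantics*. This fragment is EXPSPACE-complete if trigger rules avoid singular intervals, and PSPACE-complete if their intervals are one-sided. Dropping either simplicity or the future semantics gives undecidability [2, 4]. Alternative semantics are studied in [5].

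The hardness proofs presented in [1, 4] use a number of trigger rules that grows with the input, and many of these rules contain long disjunctions. One might therefore hope to stay close to NP by allowing only a few small rules. We test this on *response rules*, which say that every token with value $a$ is followed, after a delay in a given interval, by a token with value $b$.

We show that each of the three lower bounds of [1] holds with at most two response rules. With two rules and one state variable, the non-primitive recursive bound improves to **hyper-Ackermannian completeness**, the most that the decision procedure of [1] permits. Only one of the two rules has a singular interval. With one response rule the problem is in **Ackermannian time**, so the second rule is necessary. One non-singular response rule on one state variable is still **EXPSPACE-hard**. This last reduction also works over discrete time, where it matches the complexity of unrestricted TP. We do not determine the exact complexity for a single singular rule.

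Storing a faulty channel in timestamps that a punctual constraint copies forward is an idea of Ouaknine and Worrell [12] and of Lasota and Walukiewicz [10]. It is used for counters in [1]. These reductions have an automaton or many constraints available to carry the finite control. In our setting, a timeline forgets its past whenever it visits one of the few values named in the rules, so the control must be stored in the timing as well. The EXPSPACE reduction also uses the digit encoding familiar from subset sum, and the fact that a deterministic machine can safely be run in both directions [11]. The upper bound rests on the planarity of the constraints generated by one rule.

**Organization of the paper.** Section 2 recalls the framework and the results we use. Section 3 proves the upper bound for one rule, and Section 4 the lower bound for two. Section 5 treats non-singular intervals, and Section 6 lists open questions.

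## 2 Preliminaries

Intervals are intervals of non-negative reals with endpoints in $\mathbb N\cup\{\infty\}$, written in binary. An interval $[n,n]$ is *singular*. An interval is *one-sided* if it is unbounded or contains $0$.

### 2.1 The TP problem

We use the model of [1]. A *state variable* $x=(V_x,T_x,D_x)$ has a finite set $V_x$ of values, a transition function $T_x:V_x\to 2^{V_x}$, and an interval $D_x(v)$ for each value $v$. Distinct variables have disjoint sets of values. A *token* is a pair $(v,d)$ with $d\in D_x(v)$. A *timeline* is a finite non-empty sequence of tokens whose values follow $T_x$. The first token starts at time $0$, and each later token starts when the previous one ends.

An *atom* requires the difference between two token endpoints, or between an endpoint and a natural number, to lie in an interval. An *existential statement* asks for tokens with specified values that satisfy a conjunction of atoms. A *trigger-less rule* is a disjunction of existential statements. A *trigger rule* requires such a disjunction for every token with a given value, and its atoms may mention that token, the *trigger*. The rule is *simple* if, in each statement, every other token occurs in at most one atom that relates two endpoints. Under the *future semantics*, the quantified tokens may not start before the trigger.

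A *domain* is a finite set of variables and rules. A *plan* assigns a timeline to each variable so that all rules hold. The *TP problem* asks whether a domain has a plan.

**Definition 1.** For values $a\in V_x$ and $b\in V_y$, the *response rule* $a\to_I b$ is
$$o[x=a]\ \to\ \exists o'[y=b].\ o\le^{\mathsf s,\mathsf s}_{I}o'.$$
It requires that whenever an $a$-token starts at time $t$, some $b$-token, its *witness*, starts at a time in $t+I$. A domain *with $k$ response rules* has no other trigger rules, but it may have any trigger-less rules.

Response rules are simple, and the future semantics does not change their meaning. An *$a$-time* is the start time of an $a$-token. Table 1 summarizes the results.

| Trigger rules | Complexity | Reference |
|---|---|---|
| None | NP-complete | [3] |
| One response rule, non-singular | EXPSPACE-complete | Theorem 12 |
| One response rule | EXPSPACE-hard, in Ack | Theorems 12 and 2 |
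| Two response rules, intervals $[0,h]$ | PSPACE-complete | Theorem 14 |
| Two response rules | HAck-complete | Theorem 6 |

*Table 1. Complexity of TP by number of response rules.*

### 2.2 Known results

We write $\mathrm{Ack}=\mathbf F_\omega$ and $\mathrm{HAck}=\mathbf F_{\omega^\omega}$ for the classes of problems solvable in Ackermannian and hyper-Ackermannian time, and $F_\omega$ for the Ackermann function of the fast-growing hierarchy [13]. The hierarchy is strict, so no HAck-hard problem is in Ack. We use four facts.

**(F1)** TP with simple rules under the future semantics reduces in exponential time to existential model checking of timed automata against metric temporal logic over finite words [1]. The latter is in HAck [12, 14]. If the intervals in the trigger rules are non-singular (resp., one-sided), the TP problem is in EXPSPACE (resp., PSPACE) [1].

**(F2)** Control-state reachability for systems with one lossy FIFO channel, initially empty, is HAck-hard [6, 13].

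**(F3)** There is a primitive recursive function $p$ with the following property [8], [13, §3.2.2 and Corollary 4.3]. Let $(s_t,z_t)_{t\ge0}$ be a sequence over $\Gamma\times\mathbb N^R$, where $|\Gamma|,R\le n$ and the entries of $z_t$ are at most $n^{t+1}$. If there are no $t<t'$ with $s_t=s_{t'}$ and $z_t\le z_{t'}$ componentwise, then the sequence has length at most $F_\omega(p(n))$.

**(F4)** Control-state reachability is PSPACE-hard for automata with one counter that starts at $0$, is updated by adding integers, and must stay in $[0,H]$, with all numbers in binary [7].

## 3 Solving the TP problem with one response rule

In this section, we prove the upper bound that separates one rule from two.

**Theorem 2.** *The TP problem with one response rule is in Ack.*

By (F1), we may assume that the rule is $a\to_{[K,K]}b$ with $K\ge1$. Let $C$ be the largest constant of the domain. We bound the size of a minimal plan, first for one state variable.

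**Steps and minimal plans.** Divide each token of duration $d$ into $\lfloor d\rfloor$ *unit steps*, followed by one *fractional step* if $d\notin\mathbb N$. The *instants* are $0$ and the endpoints of steps. The *label* of a step consists of the value of its token and the number of earlier steps in that token, capped at $C+1$. Let $\Lambda$ be the number of labels.

Two operations turn a timeline into a timeline. We may move instants, provided that unit steps keep length $1$ and fractional steps keep a length in $]0,1[$. We may also *splice* at two steps with the same label: follow the timeline up to the first step, and resume it with the second.

Assume that a plan exists. Choose one whose end time has the least ceiling $H$, and among those one with the fewest tokens. Fix tokens that satisfy the trigger-less rules. Their endpoints, together with the start and end of the timeline, are the *pinned* instants. Their number $N$ is at most linear in the size of the domain.

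**Lemma 3.** *The number $n_j$ of instants in $[j,j+1[$ is at most $\gamma^{j+1}$, where $\gamma=(\Lambda+1)(N+2)$.*

*Proof.* Call an instant *needed* if it is pinned or equals $u+K$ for an $a$-time $u$. Suppose that two steps inside $[j,j+1[$ have the same label, and that no needed instant lies between the end of the first and the start of the second, inclusive. Both steps are fractional, so each ends its token.

Extend the first token to the end of the second, deleting the tokens it now covers. Its last step remains fractional. Every surviving token keeps its start time, no witness is deleted, and no token fixed for a trigger-less rule is changed. This gives a plan with fewer tokens, a contradiction.

Hence $n_j\le(\Lambda+1)(n_{j-K}+N+1)$, where $n_i=0$ for $i<0$. The bound follows by induction. ∎

**The constraint graph.** Call an integer $t\in[0,H[$ *free* if no pinned instant is within distance $2C+1$ of it. The *phase* of an instant is its fractional part.

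For a free $t$, let $G_t$ be the graph whose vertices are the instants before $t$. Its edges are the steps between these instants and the pairs $(u,u+K)$, where $u$ is an $a$-time and $u+K<t$. Direct each edge towards the endpoint of larger phase, and both ways if the phases are equal. Write $u\preceq v$ if there is a directed path from $u$ to $v$.

The *frontier* $E_t$ consists of the $a$-times in $[t-K,t[$ and the last instant before $t$. The latter lies in $[t-1,t[$. The *rows* of $E_t$ are its intersections with the $K$ unit intervals $[j,j+1[$ that make up $[t-K,t[$.

**Lemma 4.** *Let $X$ and $Y$ be distinct rows such that $u\preceq v$ for some $(u,v)\in X\times Y$. Among all such pairs, let $u^*$ be the largest first component and $v^*$ the least second component. Then $u^*\preceq v^*$.*

*Proof.* Draw time $u$ in the plane at radius $1+u$ and angle $2\pi u/K$. Steps follow a spiral, and the other edges are radial segments between consecutive turns, so no edges cross. The outward ray from a frontier vertex meets no other point of the drawing. Thus the frontier lies on the outer face, in the cyclic order given by time.

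Choose $u\in X$ and $v\in Y$ with $u\preceq v^*$ and $u^*\preceq v$. We are done if $u=u^*$ or $v=v^*$. Otherwise the cyclic order is $u,u^*,v^*,v$. The two paths then have interleaved endpoints, so they share a vertex $w$. Hence $u^*\preceq w\preceq v^*$. ∎

The following elements of $E_t$ are its *anchors*:

- the first and last element of each non-empty row;
- the elements $u^*,v^*$ of Lemma 4, for each ordered pair of rows to which it applies;
- for each pinned $p<t$ and each row, the largest $u\preceq p$ and the least $v\succeq p$ in the row, when they exist.

There are at most $R=2K(K+N)$ anchors, and we number them in time order. The vector $z_t\in\mathbb N^R$ counts the frontier elements between consecutive anchors and is padded with zeros. The *signature* $s_t$ records:

- the number of pinned instants before $t$;
- whether the last instant before $t$ is an $a$-time, and the label of the step that leaves it;
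- the row of each anchor, counted from $t-K$;
- all comparisons of phases among the anchors and the pinned instants before $t$.

**Lemma 5.** *There are no free $t<t'$ with $s_t=s_{t'}$ and $z_t\le z_{t'}$.*

*Proof.* Suppose otherwise. Then there is an increasing injection $h:E_t\to E_{t'}$ that preserves rows and maps each anchor to the corresponding anchor. Give each $u\in E_t$ the phase of $h(u)$ as its new phase, and let the pinned instants keep their phases.

Let $u\preceq v$ be two of these instants. We claim that their new phases compare exactly as their old ones. This is clear if both are pinned or both lie in one row. Otherwise, the choice of anchors gives $u^*\preceq v^*$, each an anchor or pinned, such that $u^*$ is $u$ or follows it in its row, and $v^*$ is $v$ or precedes it in its row. The phases of $u,u^*,v^*,v$ are non-decreasing, and each of the three comparisons is preserved. This proves the claim.

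Moreover, a new phase is $0$ only if the old one is. Indeed, a frontier element of phase $0$ is an anchor, and the signature compares it with the pinned instant $0$.

Contract the strongly connected components of $G_t$. The remaining edges are those between different phases. By the claim, the new phases form a partial assignment to components that strictly increases along paths. A component assigned $0$ has no predecessor. We can therefore give the other components, one at a time, phases in $]0,1[$ above those of their assigned ancestors and below those of their assigned descendants.

Move every instant before $t$ to its new phase, keeping its integer part. Unit steps and edges $(u,u+K)$ keep their lengths, and fractional steps remain fractional. Each $u\in E_t$ moves to $h(u)-(t'-t)$. Now splice at the steps that leave the last instants before $t$ and $t'$. This shifts the suffix by $-(t'-t)$.

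The response rule still holds. The only new case is an $a$-time $u\in E_t$. Here $h(u)$ is an $a$-time, its witness starts at $h(u)+K\ge t'$, and after the shift that token is a witness for $u$.

The trigger-less rules also hold. No pinned instant lies between $t$ and $t'$. The earlier ones stay in place, while the later ones move together and remain beyond $t+2C$. Thus no atom on pinned instants changes its truth value. The new plan ends $t'-t\ge1$ time units earlier, which contradicts the choice of $H$. ∎

*Proof of Theorem 2.* At most $N(4C+3)$ integers in $[0,H[$ are not free. Give each of them a signature of its own and the zero vector. The number of signatures, $R$ and $\gamma$ are elementary in the size of the domain. By Lemmas 3 and 5, (F3) applies to $(s_t,z_t)_{t<H}$. So $H$ has an Ackermannian bound.

By Lemma 3, the number of instants has such a bound too. So does the number of tokens: in a run of zero-duration tokens, any cycle of values that avoids the fixed tokens and one chosen witness can be deleted. It now suffices to guess the sequence of values and the tokens that satisfy each rule, and to solve the resulting difference constraints.

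With several variables, minimize the ceiling of the latest end time and pin the ends of all timelines. The proof of Lemma 3 applies to each timeline. Timelines interact only through pinned instants and the response rule. So we form a graph, a frontier and a signature for each timeline still running at $t$, and apply the proof of Lemma 5 to the tuple of signatures.

If $a$ and $b$ belong to one variable, nothing else changes. Otherwise, cut the timeline of $b$ at $t+K$ instead of $t$, and use one graph for the two timelines. Every $a$-time before $t$ then has its witness in this graph, and every $a$-time from $t'$ on has its witness in the retained suffix. Take as frontier only the two last instants, each an anchor in a row of its own. Lemma 4 is then trivial, and the rest of the proof is the same. ∎

## 4 Hyper-Ackermannian hardness with two response rules

In this section, we prove the main result.

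**Theorem 6.** *The TP problem with two response rules is HAck-complete. Hardness holds with one state variable, one trigger-less rule, and response rules of the forms $a\to_{[K,K]}b$ and $c\to_{[K',K'+1]}d$.*

Membership is (F1). The reduction uses tokens of duration zero, as the model permits.

**Queue automata.** Let $M$ be a finite automaton whose letters are operations on a queue. A write $!\sigma$ appends $\sigma$. A read $?\sigma$ either removes the first letter, which must then be $\sigma$, or is *idle* and does nothing. We call $M$ *successful* if some word it accepts can be executed from the empty queue to the empty queue.

Reversing time and exchanging reads with writes turns idle reads into lost messages. Hence, by (F2), deciding success is HAck-hard.

We need a queue that always contains every letter. Add two delimiters to the queue alphabet, and number the letters $0,\dots,m-1$ so that the delimiters are $0$ and $m-1$. Put
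$$\beta=0\,1\cdots(m-1),\qquad \mathit{rot}={!0}\cdots{!(m-1)}\ {?0}\cdots{?(m-1)}.$$
Add a test $\#\sigma$, executable only when the queue contains at most one $\sigma$. Let $M'$ accept the words obtained from those of $M$ by inserting copies of $\mathit{rot}$ between operations and appending $\#0\cdots\#(m-1)$. We build $M'$ so that a single transition $e_{\rm fin}$ enters its only accepting state.

**Lemma 7.** *If some word accepted by $M'$ can be executed from $\beta$, then $M$ is successful. Conversely, if $M$ is successful, some such execution ends in $\beta$ and has every letter in the queue at all times.*

*Proof.* Suppose that the word has $k$ copies of $\mathit{rot}$. Counting the initial one, $k+1$ copies of $\beta$ enter the queue, and there are $k$ reads of each delimiter. By the final tests, none of these reads is idle. So the reads of the $j$-th $\mathit{rot}$ remove exactly the $j$-th copy of $\beta$. The last copy stays in the queue, and by the tests nothing else does. Deleting all copies of $\beta$ and $\mathit{rot}$, and the tests, leaves a successful execution of $M$.

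For the converse, insert $\mathit{rot}$ whenever $M$ is about to perform a non-idle read and $\beta$ is at the front. ∎

**The control graph.** The plan will visit $m$ *rows* in cyclic order, one per letter. A *round* visits each row once. An occurrence of $\sigma$ in the queue is an $a$-token in row $\sigma$, and the order of the queue is the order of the time offsets of these tokens within their rows. The second rule carries a *pointer* from row to row, against which offsets are compared.

The control graph has a chain of nodes $\iota_0\to\dots\to\iota_{m-1}$, and a chain $(e,0)\to\dots\to(e,2m-1)$ for each transition $e$ of $M'$. The edges of these chains are *inner*. Further edges lead from $\iota_{m-1}$ to $(e,0)$ if $e$ leaves an initial state, and from $(e,2m-1)$ to $(e',0)$ if $e'$ can follow $e$. Let $q_{\rm fin}=(e_{\rm fin},2m-1)$.

Node $(e,j)$ visits row $j\bmod m$, so each operation takes two rounds. Some nodes are marked, according to the operation of $e$:

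| Operation | First round | Second round |
|---|---|---|
| $!\sigma$ | all rows: *below* | row $\sigma$: *last* |
| $?\sigma$ | row $\sigma$: *erase* | all rows: *above* |
| $\#\sigma$ | row $\sigma$: *last* | row $\sigma$: *above* |

**Definition of the domain.** Let $U=10m^2$, and let $f(q)=2^iU$ for the $i$-th node $q$. Note that $f(p)+f(q)$ determines the multiset $\{p,q\}$. Put
$$L=10\max f,\qquad S=3L,\qquad K=mS.$$

The variable has five *short* values: $a,b,c,d$, of duration $0$, and $g$, of duration in $[0,m]$. The other values are *long*. The duration of a long token is a *nominal length*, which is a multiple of $U$, plus a *deviation*:

| Value | Nominal length | Deviation |
|---|---|---|
| $\mathit{in}_q$ | $L-f(q)$ | $0$ if *erase*; $[0,m]$ if *above*; otherwise $[-m,m]$ |
| $\mathit{out}_q$ | $L+f(q)$ | $0$ if *last*; $]0,m]$ if *below*; otherwise $[-m,m]$ |
| $\mathit{mv}_{p,q}$, for each edge $p\to q$ | $L+f(q)-f(p)$ | $0$ if the edge is inner; otherwise $[-m,m]$ |
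| $\mathit{stop}$ | $2L-f(q_{\rm fin})$ | $[-m,m]$ |
| $\mathit{sweep}$ | $S$ | $[-m,m]$ |

Every long token lasts at least $3L/4$. The value transitions are
$$a\to b\to g\to a,\qquad a\to\mathit{out}_q\to d,\qquad d\to\mathit{mv}_{p,q}\to c,\qquad c\to\mathit{in}_q,$$
$$d\to\mathit{stop}\to b,\qquad b\to\mathit{sweep}\to b,$$
together with $\mathit{in}_q\to b$ if $q$ is marked *erase*, and $\mathit{in}_q\to a$ otherwise. The response rules are
$$a\to_{[K,K]}b\qquad\text{and}\qquad c\to_{[2L,2L+1]}d.$$
The trigger-less rule asks for an $\mathit{out}_{\iota_0}$-token starting at $0$, and for $a$-tokens starting at $sS+s$ for $0\le s<m$. The domain is computable in polynomial time.

**The shape of plans.** The transitions do not force the indices of successive long tokens to agree. A timeline could use a token that is too short and make up the difference with many $g$-tokens. The next lemma shows that such a loss can never be recovered, so it cannot occur in a finite plan.

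Fix a plan. For a token endpoint $t$, its *nominal time* $\nu(t)$ is the total nominal length of the long tokens that end by time $t$.

**Lemma 8.** *Every $a$-time $t$ satisfies $\nu(t+K)=\nu(t)+K$. Moreover, for every token endpoint $t'\in[t,t+K]$, the numbers $\nu(t')-\nu(t)$ and $t'-t$ differ by at most $4m^2$.*

*Proof.* Let $u\le u'\le u+K$ be token endpoints. At most $4m$ long tokens lie between them, so
$$\nu(u')-\nu(u)\le u'-u+4m^2.\tag{1}$$
If no $a$-time lies strictly between $u$ and $u'$, then any $g$-token of positive duration between them ends at $u'$. In that case,
$$\nu(u')-\nu(u)\ge u'-u-4m^2-m.\tag{2}$$

For an $a$-time $t$, let $\mu(t)=\nu(t+K)-\nu(t)$. Both $\mu(t)$ and $K$ are multiples of $U$, so (1) gives $\mu(t)\le K$. We prove $\mu(t)\ge K$ by backward induction on $a$-times.

If there is no $a$-time in $]t,t+K[$, this follows from (2). Otherwise, let $t'$ be the next $a$-time. Apply (1) to $t+K,t'+K$ and (2) to $t,t'$. Since $8m^2+m<U$, we obtain
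$$\nu(t'+K)-\nu(t+K)\le\nu(t')-\nu(t).$$
Hence $\mu(t)\ge\mu(t')=K$.

For the second assertion, apply (1) to both $t,t'$ and $t',t+K$. ∎

A *window* is a maximal sequence of consecutive tokens with values in $\{a,b,g\}$. Nominal time is constant on a window. Consecutive windows are separated by a sequence of one of the forms
$$\mathit{out}\ d\ \mathit{mv}\ c\ \mathit{in},\qquad \mathit{out}\ d\ \mathit{stop},\qquad \mathit{sweep},$$
each of nominal length greater than $S/2$. By Lemma 8, a window that contains an $a$ lasts at most $4m^2+m$, and the $a$-token required at time $sS+s$ has nominal time $sS$.

**Lemma 9.** *The plan has a prefix*
$$W_0\ \mathit{out}_{q_0}\,d\ \mathit{mv}_{q_0,q_1}\,c\ \mathit{in}_{q_1}\,W_1\ \mathit{out}_{q_1}\cdots\,\mathit{in}_{q_n}\,W_n\ \mathit{out}_{q_n}\,d\ \mathit{stop},$$
*where $q_0\cdots q_n$ is a path from $\iota_0$ to $q_{\rm fin}$ and $W_s$ is a window of nominal time $sS$. The witness of each $c$ in this prefix is the next $d$.*

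*Proof.* The trigger-less rule gives the prefix $W_0\,\mathit{out}_{\iota_0}$. Assume the stated form up to $W_s\,\mathit{out}_{q_s}$.

Some window has nominal time $(s+1)S$. If $s+1<m$, it is the window of a required $a$-token. Otherwise, by Lemma 8, it contains the witness of the $a$ that ends $W_{s+1-m}$. Consecutive windows are nominally more than $S/2$ apart, so this window is the next one, $W_{s+1}$.

If it is reached through $\mathit{stop}$, comparing nominal lengths gives $f(q_s)=f(q_{\rm fin})$, and we are done. Otherwise it is reached through some $\mathit{mv}_{p,p'}$ and $\mathit{in}_q$, and
$$f(q_s)+f(p')=f(p)+f(q).$$
As $p\ne p'$, this forces $p=q_s$ and $p'=q$. Set $q_{s+1}=q$.

The $c$ before $\mathit{in}_q$ needs a $d$ within $2L+1$ time units. A $\mathit{sweep}$ takes longer than that, and so do any three long tokens. Hence $W_{s+1}$ is followed by some $\mathit{out}_{q'}\,d$, and this $d$ is the witness. Adding up durations gives
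$$|f(q')-f(q)|\le 2m+(4m^2+m)+1<U,$$
so $q'=q$. Since the plan is finite, the case of $\mathit{stop}$ eventually occurs. ∎

Window $W_s$ belongs to row $s\bmod m$. The *offset* of a time $t$ in $W_s$ is $t-sS$. Let $\ell_s$ and $r_s$ be the offsets at which $W_s$ starts and ends. Define the *pointer values* $\varphi_s$ and $\psi_s$ so that the $c$ before $W_s$ and the $d$ after it occur at the times
$$sS-L+f(q_s)+\varphi_s\qquad\text{and}\qquad sS+L+f(q_s)+\psi_s.\tag{3}$$

The deviations of $\mathit{in}_{q_s}$, $\mathit{out}_{q_s}$ and $\mathit{mv}_{q_s,q_{s+1}}$ are $\ell_s-\varphi_s$, $\psi_s-r_s$ and $\varphi_{s+1}-\psi_s$, respectively. The marks therefore impose
$$\textit{erase}:\ \ell_s=\varphi_s,\qquad \textit{above}:\ \ell_s\ge\varphi_s,\qquad \textit{last}:\ r_s=\psi_s,\qquad \textit{below}:\ r_s<\psi_s.\tag{4}$$
The second rule gives $\varphi_s\le\psi_s$, and inner edges give $\psi_s=\varphi_{s+1}$. Thus the pointer never decreases during an operation.

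**Proposition 10.** *If the domain has a plan, then $M$ is successful.*

*Proof.* Suppose that $W_{s-m}$ has an $a$ at offset $\theta$, where $m\le s\le n$. By Lemma 8, its witness lies in $W_s$, so $\ell_s\le\theta\le r_s$. Every $b$ that does not begin its window directly follows an $a$ with the same start time. Hence $W_s$ also has an $a$ at offset $\theta$, except possibly when $q_s$ is marked *erase* and $\theta=\varphi_s$.

The path of Lemma 9 spells a word accepted by $M'$. We execute this word from $\beta$ and maintain an invariant between operations. The queue $\sigma_1\cdots\sigma_k$ comes with offsets $\theta_1<\dots<\theta_k$ such that the latest window of row $\sigma_i$ has an $a$ at offset $\theta_i$. After the initial round, this holds with offsets $0,\dots,m-1$.

- *Write $!\sigma$.* All offsets persist. In the first round, each $\theta_i$ is strictly below the pointer when its row is left. In the second round, the window of row $\sigma$ ends with an $a$ at the pointer. This offset exceeds every $\theta_i$, and we assign it to the new letter.

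- *Read $?\sigma$.* Let $W_s$ be the window marked *erase*. If no $i$ has $\sigma_i=\sigma$ and $\theta_i=\varphi_s$, then all offsets persist and we let the read be idle. Otherwise, fix this $i$. Every other $\theta_j$ persists, and the second round gives $\theta_j\ge\varphi_s=\theta_i$. So $i=1$, and we remove the first letter.

- *Test $\#\sigma$.* All offsets persist. Let $W_s$ and $W_{s+m}$ be the two windows of row $\sigma$. Whenever $\sigma_i=\sigma$,
$$\theta_i\le r_s=\psi_s\le\varphi_{s+m}\le\ell_{s+m}\le\theta_i.$$
So there is at most one such $i$, and the test succeeds.

Lemma 7 completes the proof. ∎

**Proposition 11.** *If $M$ is successful, then the domain has a plan.*

*Proof.* Take the execution given by the second part of Lemma 7, and its path $q_0\cdots q_n$ in the control graph. Give the initial letters the offsets $0,\dots,m-1$. Give the written letters strictly increasing offsets in $]m-1,m[$.

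Keep the pointer constant during each operation, equal to the offset of the letter written, removed or tested. Let it be $0$ during idle reads and the initial round. Place the $c$- and $d$-tokens according to (3).

Let a write take effect at its *last* node and a removal at its *erase* node. At node $q_s$, let $\theta_1<\dots<\theta_k$ be the offsets of the letters $s\bmod m$ in the queue, after any effect of that node. By the choice of execution, $k\ge1$. Take $W_s=(a\,b\,g)^k\,a$, with the $i$-th pair $a\,b$ at offset $\theta_i$ and the final $a$ at offset $\theta_k$. At an *erase* node, prefix $b\,g$, with this $b$ at the pointer.

Join the windows as in Lemma 9. After $\mathit{stop}$, append $b\,(\mathit{sweep}\ b)^{m-1}$. Place these $b$-tokens in one further round, at the offsets of the $m$ remaining letters, one per row.

All offsets and pointer values lie in $[0,m]$, and (4) holds, so all durations are legal. Each $c$ is followed by a $d$ after exactly $2L$. Each $a$ has a $b$ at the same offset one round later, whether its letter is kept, erased, or left for the final round. The trigger-less rule holds by construction. ∎

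Propositions 10 and 11 prove Theorem 6.

## 5 Hardness with non-singular intervals

In this section, we prove the other two lower bounds of [1] with one and two response rules, respectively.

**Theorem 12.** *The TP problem with one non-singular response rule is EXPSPACE-complete. Hardness holds with one state variable, a rule $a\to_{[K,K+1]}b$, one trigger-less rule with one atom, and a fixed positive integer duration for each value. In particular, hardness also holds over discrete time.*

Membership is (F1). For hardness, we first encode configurations of a machine as multisets of vectors, and then encode vectors as durations.

**Two-stack machines.** We use machines with two stacks over disjoint alphabets. Each symbol $\sigma$ has a class $\mathrm{cl}(\sigma)\in\mathbb Z_3$. Stacks are non-empty, the bottom has height $0$, and the symbol at height $i$ has class $i\bmod 3$. Each state $q$ determines the two top symbols $\sigma_1(q)$ and $\sigma_2(q)$. A transition pushes or pops one symbol on one stack, so it changes the class of that top symbol by $+1$ or $-1$.

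Every configuration has at most one successor, and no transition leaves the accepting state $q_f$. The run starts in $q_0$ with both heights $0$ and keeps them below $2^n$, where $n\ge1$ is given in unary. If it reaches $q_f$, both heights are then $0$.

Acceptance is EXPSPACE-hard. Indeed, two stacks can hold the tape of a Turing machine, while the state keeps the top symbols and the heights modulo $3$.

Two configurations are *neighbours* if one is the successor of the other. By determinism, neighbours either both lead to acceptance or both fail to.

**Particles.** We use integer vectors with coordinates $\mathbf{head}$ and $\mathbf{flag}$, coordinates $\mathbf r_{1,e}$ and $\mathbf r_{2,e}$ for each transition $e$, and coordinates $\mathbf s_\sigma$ and $\mathbf h_\sigma$ for each stack symbol $\sigma$. The same names denote the unit vectors. Put
$$\langle\sigma,i\rangle=\mathbf s_\sigma+i\,\mathbf h_\sigma,\qquad N=2^{n+1}+2,\qquad R=2^{n+2}.$$
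In the following definitions, $i,j,k$ range over $\{0,\dots,R-1\}$.

The *X-particles* are:

- the *blank* $0$, and the *registers* $\mathbf r_{1,e}$ and $\mathbf r_{2,e}$;
- the *flagged* versions of these, obtained by adding $\mathbf{flag}$;
- the *links* $\langle\tau,i+1\rangle-\langle\sigma,i\rangle$, for symbols $\sigma,\tau$ of one stack with $\mathrm{cl}(\tau)=\mathrm{cl}(\sigma)+1$.

The *Y-particles* are the *inert* particle $0$ and the *heads*
$$\mathbf{head}-\mathbf r_{1,u}-\mathbf r_{2,v}-\langle\sigma_1(q),i\rangle-\langle\sigma_2(q),j\rangle-k\,\mathbf{flag},$$
where the transitions $u$ and $v$ each have $q$ as source or target, and $k=0$ unless $q=q_f$.

A *pool* consists of $N$ X-particles and $N+1$ Y-particles. It *encodes* a configuration if, ignoring the coordinate $\mathbf{flag}$, it consists of:

- one head, with the state and stack heights of the configuration;
- the registers $\mathbf r_{1,u}$ and $\mathbf r_{2,v}$ named by that head;
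- the link for each pair of adjacent stack symbols, at their heights;
- blanks and inert particles.

The *initial pool* encodes the initial configuration, with a fixed choice of registers and no flags. An *exchange* replaces an X-particle $\xi$ and a Y-particle $\eta$ by an X-particle $\xi'$ and a Y-particle $\eta'$ such that $\xi+\eta=\xi'+\eta'$.

**Lemma 13.** *An exchange turns an encoding of a configuration into an encoding of the same configuration or of a neighbour. If the machine accepts, exchanges lead from the initial pool to a pool in which all X-particles are flagged and the head has $q=q_f$, $i=j=0$ and $k=N$.*

*Proof.* For the first part, ignore flags. If $\eta$ is inert, so is $\eta'$, and nothing changes. Otherwise both are heads, with states $q$ and $q'$.

The coordinates $\mathbf r_{1,e}$ of $\xi+\eta$ sum to $0$ if $\xi$ is a first register, and to $-1$ otherwise. So $\xi'$ is a first register exactly when $\xi$ is, and if neither is, the heads have the same $u$. The same holds for second registers and $v$. Thus the heads share $u$ or $v$. Either $q=q'$, or $q$ and $q'$ are the two ends of a transition and have different top symbols.

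Let $\mathit{top}=\langle\sigma_1(q),i\rangle+\langle\sigma_2(q),j\rangle$, and define $\mathit{top}'$ from $\eta'$ in the same way. On the stack coordinates,
$$\xi'-\xi=\mathit{top}'-\mathit{top}.$$
If $\xi$ and $\xi'$ are registers, then $\mathit{top}'=\mathit{top}$, so $q'=q$. The new register matches the new head, and the configuration is unchanged. Otherwise each of $\xi,\xi'$ is a blank or a link, and there are two cases.

*Case $q=q'$.* The coordinates $\mathbf s_\sigma$ show that $\xi$ and $\xi'$ are both blank, or are links for the same two symbols. Links at different heights would differ in two coordinates $\mathbf h_\sigma$ of one stack, whereas $\mathit{top}$ and $\mathit{top}'$ differ in at most one. So nothing changes.

*Case $q\ne q'$.* One top symbol changes, say from $\sigma$ to $\tau$. Consider the homomorphism to $\mathbb Z_3$ that sends each $\mathbf s_\rho$ to $\mathrm{cl}(\rho)$ and the other unit vectors to $0$. It takes the value $1$ on links and $0$ on blanks. If $\mathrm{cl}(\tau)=\mathrm{cl}(\sigma)+1$, then $\xi$ is blank and $\xi'=\mathit{top}'-\mathit{top}$ is the link that pushes $\tau$ at the current height. If $\mathrm{cl}(\tau)=\mathrm{cl}(\sigma)-1$, then $\xi'$ is blank and $\xi=\mathit{top}-\mathit{top}'$ is the topmost link of that stack. So $\tau$ lies below $\sigma$, and $\sigma$ is popped. Either way, the new pool encodes a neighbour.

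For the second part, simulate a transition $e$ by three exchanges: set each register to $e$, then create or remove a link. There are enough blanks because heights stay below $2^n$. At $q_f$ no link remains, and $N$ further exchanges flag all X-particles. ∎

*Proof of Theorem 12.* Number the coordinates $1,\dots,r$, and let $B=100NR$. Give a particle $\zeta$ the even duration
$$|\zeta|=B^{r+1}+\sum_{l=1}^{r}\zeta_lB^l.$$
Let $K$ be the total duration of the initial pool.

Each duration lies between $B^{r+1}/2$ and $3B^{r+1}/2$. A collection of total duration at most $K$ therefore has at most $6N+3$ particles, and the entries of its sum are less than $B/2$ in absolute value. Consequently:

(∗) *If two collections of particles have the same total duration, at most $K$, then they have the same size and the same vector sum.*

A *terminal pair* consists of a flagged X-particle and either an inert particle or a head with $q=q_f$, $i=j=0$ and $k=N$. Its sum has a non-zero $\mathbf{flag}$ coordinate.

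The variable has two values $a,b$ of duration $2$, joined by paths of auxiliary values. Measured from start to start, the possible durations are:

- from $a$ to $b$, those of the Y-particles;
- from $b$ to $a$, those of the X-particles;
- from $b$ to $b$, those of the terminal pairs.

Polynomially many values suffice. Indeed, the particles form polynomially many families, each affine in at most three indices from $\{0,\dots,R-1\}$. A family is realized by a mandatory token that accounts for its least duration, followed by optional tokens. These have durations $2^l\delta$, for $l<n+2$ and for the absolute increment $\delta$ of each index.

We add a separate one-token path from $a$ to $b$ for the initial head. The trigger-less rule requires this token to start at time $2$, so every plan begins with $a$ and the initial head. The response rule is $a\to_{[K,K+1]}b$. All times are even, so each witness comes after exactly $K$.

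By (∗), the other particles in $[0,K]$ number $2N$ and sum to the two initial registers. The coordinate $\mathbf{head}$ excludes further heads. The coordinate $\mathbf{flag}$ then excludes flagged particles and terminal pairs. The sum of the coordinates $\mathbf h_\sigma$, which is $1$ on every link, excludes links. Hence $[0,K]$ holds the initial pool, with Y- and X-particles alternating.

Let $t_0<t_1<\cdots$ be the $a$-times, and suppose that $[t_s,t_s+K]$ holds a pool in the order
$$\eta_s\ \xi_s\ \eta_{s+1}\cdots\xi_{s+N-1}\ \eta_{s+N}.$$
The witnesses of $t_s$ and $t_{s+1}$ are $|\eta_s|+|\xi_s|$ apart. By (∗), they enclose two particles with sum $\eta_s+\xi_s$. These form either a terminal pair or a sequence $\xi_{s+N}\,\eta_{s+N+1}$. In the latter case, $[t_{s+1},t_{s+1}+K]$ holds a pool obtained by one exchange.

Suppose that the machine does not accept. By Lemma 13, no pool so obtained has a head with state $q_f$. The total $\mathbf{flag}$ coordinate stays $0$, so no particle is ever flagged and no terminal pair can occur. The sequence of $a$-times then never ends, and there is no plan.

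Suppose that the machine accepts. We extend the timeline as above, choosing at each stage any exchange on $\xi_s,\eta_s$, possibly the trivial one. The X-particles recur with period $N$ and the Y-particles with period $N+1$. These periods are coprime, so trivial exchanges bring any chosen pair together. We can thus perform all the exchanges of Lemma 13. Then $N$ terminal pairs supply the witnesses of the $N$ pending $a$-tokens without creating new ones, which completes a plan. ∎

We now turn to one-sided intervals.

**Theorem 14.** *The TP problem with two response rules whose intervals have the form $[0,h]$, with $h\ge1$, is PSPACE-complete. Hardness holds with three state variables.*

*Proof.* Membership is (F1). Take an automaton as in (F4), with $H\ge1$, states $0,\dots,k-1$, initial state $0$, and transitions $(p,z,q)$ with $|z|\le H$. Add a loop $e^*$ with update $0$ at the target state. Put $W=2H+1$, $P_2=kW$ and $P_1=P_2+1$.

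Two variables repeat a single value each: $d$, of duration $2P_1$, and $b$, of duration $2P_2$. For an even time $t$, let $r_i(t)=(-t/2)\bmod P_i$. If these two timelines are long enough, the rules
$$c\to_{[0,1]}d\qquad\text{and}\qquad a\to_{[0,2H]}b$$
say that $r_1=0$ when a $c$ starts, and that $r_2\le H$ when an $a$ starts.

The third variable has a path $a\to v_e\to c$ for each transition $e=(p,z,q)$, and a path $c\to u_q\to a$ for each state $q$. By the Chinese remainder theorem, we can fix positive even durations so that, from start to start, these paths add $(-p,\ qW+z)$ and $(q,\ -qW)$ to $(r_1,r_2)$, respectively. Trigger-less rules ask for an $a$ at time $0$ and for a $v_{e^*}$-token directly followed by a $c$.

Suppose that $(r_1,r_2)$ is a configuration $(p,y)$ when an $a$ starts. The rule for $c$ forces the next transition to have the form $(p,z,q)$. After a further path through $u_{q'}$, the rule for $a$ requires
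$$(q-q')W+y+z\equiv y'\pmod{kW}\qquad\text{for some }y'\in[0,H].$$
Since $|y+z-y'|<W$, this holds exactly when $y'=y+z$ and $q'=q$. The successive $a$-tokens therefore trace a run of the automaton, and every run can be traced. A plan exists exactly when the target state is reachable. ∎

## 6 Conclusions and future work

We have shown that limiting the number of trigger rules does little to reduce the worst-case complexity of dense-time TP. Two response rules attain the complexity of all simple future rules, while one response rule provably does not. One non-singular response rule attains the complexity of the whole non-singular fragment.

The exact complexity of a single response rule remains open in two cases. With a singular interval, it lies between EXPSPACE and Ack. With a one-sided interval, it lies between NP and PSPACE.
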